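# Neural Network with Matrix Inputs: a Dimension Threshold for Universality on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks with $m\times n$ matrix inputs, one hidden layer, a continuous non-polynomial activation function, and weight matrices of rank at most $r<\min(m,n)$. Put $\delta=r(m+n-r)$. We prove that these networks are not universal on any compact set containing a sufficiently smooth manifold of dimension greater than $\delta$. In contrast, they are universal on a generic, in the sense of Baire, smoothly embedded compact manifold of dimension less than $\delta$. In dimension $\delta$ they are universal on compact real-analytic pieces that satisfy an open injectivity condition. For neurons $\sigma(\mathbf u^TX\mathbf v+b)$ the threshold is $m+n-1$.

**Keywords:** neural networks, matrix inputs, ridge functions, data manifolds, universal approximation.

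## 1. Introduction and Motivation

Images and windows of multivariate time series are matrices with strongly dependent entries. Such data are often modelled as points of a manifold whose dimension is much smaller than the number of entries. A network then needs to be universal only on this manifold.

Daniušis and Vaitkus (2008) introduced the MNN model, whose neurons $\sigma(\mathbf u^TX\mathbf v+b)$ use $m+n$ weights instead of $mn$. From the theorem of Vostrecov and Kreines (1961) they deduced that one hidden layer of these neurons is not universal, and they proved that two hidden layers are. Their Proposition 1 asserts non-density on every compact set $K$, but its proof concerns the whole matrix space. Some assumption on $K$ is needed, as a one-point set shows. We ask for which dimensions the proposition holds on all smooth manifolds.

Lin and Pinkus (1993) described the closed span of ridge functions with prescribed directions on the whole space. Makantasis *et al.* (2021) obtained universality for low-rank tensor weights by letting the rank be large enough to represent every weight. By duality, our question asks when $K$ and the cone of low-rank matrices form a Heisenberg uniqueness pair (Hedenmalm and Montes-Rodríguez, 2011) for all finite measures. The closest results we know concern special hypersurfaces: quadrics paired with two hyperplanes (Gröchenig and Jaming, 2016), and spheres paired with cones (Srivastava, 2015).

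In this article we allow weights of rank at most $r<\min(m,n)$ and compare the dimension $d$ of the data with

$$\delta=r(m+n-r). \tag{1}$$

- If $d>\delta$, the model is not universal on any compact set containing a sufficiently smooth $d$-manifold (Theorem 2).
- If $d<\delta$, it is universal on the image of a generic smooth embedding of a compact $d$-manifold (Theorem 4). This is the main result. In particular, every such embedding can be made universal by an arbitrarily small $C^\infty$ perturbation.
- If $d=\delta$, it is universal on every compact real-analytic piece that is embedded by one of the projections $X\mapsto(XV,X^TU)$, where $U$ and $V$ have $r$ independent columns (Theorem 7).

Thus the proposition of Daniušis and Vaitkus holds for all smoothly embedded $d$-cubes exactly when $d\ge m+n$. For $n\times n$ inputs and $r=1$, a direct application of Whitney's embedding theorem gives generic universality for $d<n/2$. We reach $d=2n-2$ and show that $d=2n$ is impossible.

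All results concern density, with no bound on the number of neurons. For $d=\delta$ we do not decide whether universality is generic among all embeddings.

## 2. The Model

After transposing the inputs if necessary, we assume $1\le r<n\le m$. Let $H=\mathbb R^{m\times n}$, with the inner product $\langle W,X\rangle=\operatorname{tr}W^TX$. Fix a continuous non-polynomial function $\sigma\colon\mathbb R\to\mathbb R$. By a *network* we mean a function

$$\hat y(X)=\sum_{j=1}^N\alpha_j\sigma\big(\langle W_j,X\rangle+b_j\big),\qquad \operatorname{rank}W_j\le r. \tag{2}$$

For $r=1$ this is the MNN model. We also consider the MNN model with two hidden layers and bounded inner widths:

$$\hat y(X)=\sum_{j=1}^N\alpha_j\sigma\Big(\sum_{l=1}^{k_j}c_{j,l}\,\sigma\big(\mathbf u_{j,l}^TX\mathbf v_{j,l}+b_{j,l}\big)+\gamma_j\Big),\qquad k_j\le r. \tag{3}$$

For a compact set $K\subset H$, let $S_r(K)$ be the closure of the networks (2) in $C(K)$. The model is *universal on $K$* if $S_r(K)=C(K)$. We allow complex target functions and complex $\alpha_j$. Taking real parts shows that this does not affect universality.

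**Theorem 1** (see Pinkus, 1999). *The functions $\sigma(at+b)$, $a,b\in\mathbb R$, span a dense subspace of $C(I)$ for every compact interval $I$.*

PROPOSITION 1. (a) $S_r(K)$ is the closed span of the functions $e^{i\langle W,X\rangle}$ with $\operatorname{rank}W\le r$.

(b) $S_r(K)$ contains $g(XV)$ for every $V\in\mathbb R^{n\times r}$ and every continuous $g$.

(c) $S_r(K)$ is also the closure of the functions (3).

*Proof.* By Theorem 1 and trigonometric approximation, both spaces in (a) equal the closed span of all continuous ridge functions $g(\langle W,X\rangle)$ with $\operatorname{rank}W\le r$. Part (b) follows from (a), the identity $\langle U,XV\rangle=\langle UV^T,X\rangle$, and the Stone–Weierstrass theorem.

Each term of (3) has the form in (b). Conversely, Theorem 1 shows that the closure of (3) contains the $r$-th power of every inner sum. By polarization it contains the products $\prod_{l=1}^r\sigma(\mathbf u_l^TX\mathbf v_l+b_l)$. Applying Theorem 1 to each factor, we obtain $\prod_{l=1}^r e^{i\mathbf u_l^TX\mathbf v_l}$. These are the functions in (a). ∎

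We now fix notation for the weights. Let $E=\mathbb R^{m\times r}\times\mathbb R^{n\times r}$. For $\omega=(U,V)\in E$ put

$$W(\omega)=UV^T,\qquad P_\omega X=(XV,X^TU)\in E,\qquad R_\omega X=XV.$$

Expanding the product gives, for $\omega,y\in E$,

$$\langle W(\omega+y),X\rangle=\langle W(\omega),X\rangle+\langle y,P_\omega X\rangle+\langle W(y),X\rangle. \tag{4}$$

Let $\Omega\subset E$ be the open set where $U$ and $V$ both have rank $r$, and let $\Omega_0$ be its set of rational points. For $\omega\in\Omega$, in suitable orthonormal bases, $\ker P_\omega$ consists of the matrices supported on an $(m-r)\times(n-r)$ block. Hence

$$\operatorname{rank}P_\omega=\delta,\qquad \operatorname{rank}R_\omega=rm. \tag{5}$$

## 3. Questions about Density

### 3.1. *Dimension Greater than $\delta$*

The lower bound compares the number of derivatives with the number of free coefficients. Counts of this kind go back to Hilbert's discussion of his thirteenth problem (Hilbert, 1902).

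**Theorem 2.** *Let $k=2^\delta(\delta+1)$. If a compact set $K\subset H$ contains a $C^{2k}$ submanifold of dimension greater than $\delta$, then $S_r(K)$ has infinite codimension in $C(K)$.*

*Proof.* Choose a $C^{2k}$ embedding $\phi$ of an open ball of $\mathbb R^{\delta+1}$ with image in $K$. The matrices

$$W=\begin{pmatrix}I_r\\ A\end{pmatrix}B,\qquad A\in\mathbb R^{(m-r)\times r},\quad B\in\mathbb R^{r\times n},$$

are dense among those of rank at most $r$. The pair $(A,B)$ has $\delta$ entries. For a multi-index $\beta$ with $|\beta|\le k$,

$$\partial_t^\beta e^{i\langle W,\phi(t)\rangle}=p_\beta(t;A,B)\,e^{i\langle W,\phi(t)\rangle},$$

where $p_\beta$ is a polynomial of degree at most $2k$ in $(A,B)$, with coefficients of class $C^k$ in $t$. The number of these multi-indices is

$$\binom{k+\delta+1}{\delta+1}=(2^\delta+1)\binom{k+\delta}{\delta}>\binom{2k+\delta}{\delta}.$$

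The last number is the dimension of the space of polynomials of degree at most $2k$ in $\delta$ variables. Therefore the $p_\beta(t;\cdot)$ are linearly dependent for every $t$.

Take a small ball on which their coefficient matrix has its maximal rank and a fixed minor of that order does not vanish. On this ball Cramer's rule gives $C^k$ functions $c_\beta$, with no common zero, such that $\sum_\beta c_\beta p_\beta=0$. The operator $\mathcal L=\sum_\beta c_\beta\partial^\beta$ annihilates $e^{i\langle W,\phi\rangle}$ for the above $W$, and by continuity for all $W$ of rank at most $r$.

For a smooth function $\chi$ compactly supported in this ball, put

$$\varrho=\sum_\beta(-1)^{|\beta|}\partial^\beta(c_\beta\chi).$$

This function is continuous, and $\int\varrho g\,dt=\int\chi\,\mathcal Lg\,dt$ for $g\in C^k$. By Proposition 1(a), the measure $\phi_*(\varrho\,dt)$ annihilates $S_r(K)$. Since $\mathcal L$ is nonzero on every smaller ball, each such ball supports a $\chi$ with $\varrho\ne0$. Disjoint balls give infinitely many linearly independent annihilating measures. ∎

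### 3.2. *Oscillating Perturbations*

In Subsections 3.2–3.4, $M$ is a compact smooth manifold without boundary, of dimension $1\le d<\delta$, and $Q\subset M$ is compact. Thus $Q$ may be $M$ itself, a cube, or a manifold with boundary.

Let $\mathcal E$ be the set of maps $\phi\in C^\infty(M,H)$ that are injective on $Q$ and have an injective differential at every point of $Q$. It is open in the Fréchet space $C^\infty(M,H)$, so it is a Baire space.

Fix $\omega\in\Omega$ and $Y\in H$. Let $\Gamma_{\omega,Y}(\phi)$ be the set of $t\in Q$ such that

- (A) $P_\omega\phi(t')\ne P_\omega\phi(t)$ for all $t'\in Q\setminus\{t\}$;
- (B) the map $(z,s)\mapsto P_\omega\big(d\phi(t)z+sY\big)$ is injective on $T_tM\times\mathbb R$.

The condition $t\in\Gamma_{\omega,Y}(\phi)$ is open in $(\phi,t)\in\mathcal E\times Q$. This is clear for (B). Suppose that $(\phi_j,t_j)\to(\phi,t)$, where $t\in\Gamma_{\omega,Y}(\phi)$, and that (A) fails for $(\phi_j,t_j)$ at a point $t'_j$. Then (A) for $(\phi,t)$ forces $t'_j\to t$. In a chart, any limit point of $(t'_j-t_j)/|t'_j-t_j|$ belongs to $\ker P_\omega d\phi(t)$, contrary to (B).

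The next proposition is the main step. We construct a network that almost vanishes on $\phi(Q)$ but has a very large derivative in the direction $Y$. A very small displacement in that direction then produces the desired values. The amplitudes are found recursively, as in geometric optics (Lax, 1957). The oscillating displacement is inspired by Nash (1954).

PROPOSITION 2. Let $\phi\in\mathcal E$ and $f\in C^\infty(M)$, with $Q\cap\operatorname{supp}f\subset\Gamma_{\omega,Y}(\phi)$. Fix an integer $p\ge2$ and put

$$\theta=\langle W(\omega),\phi\rangle,\qquad \phi_\lambda=\phi+\lambda^{-p}\cos(\lambda\theta)\,Y. \tag{6}$$

As $\lambda\to\infty$, we have $\phi_\lambda\to\phi$ in $C^{p-1}$, and there are networks $F_\lambda$ with

$$\sup_Q|f-F_\lambda\circ\phi_\lambda|=O(1/\lambda).$$

*Proof.* The first assertion follows by differentiating (6). Write $P=P_\omega$ and $\Gamma=\Gamma_{\omega,Y}(\phi)$. Fix a closed ball $K\subset H$ containing $\phi_\lambda(M)$ for all $\lambda\ge1$. Call $a\in C^\infty(M)$ *admissible* if $Q\cap\operatorname{supp}a\subset\Gamma$.

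*Step 1. Extension.* We claim that for admissible $a,b$ there is $h\in C_c^\infty(E)$ such that

$$h\big(P(\phi(t)+sY)\big)=a(t)+sb(t)\quad\text{for each }t\in Q\text{ and all small }s, \tag{7}$$

$$\{t\in Q\colon P\phi(t)\in\operatorname{supp}h\}\subset\Gamma. \tag{8}$$

Let $Q'=Q\cap(\operatorname{supp}a\cup\operatorname{supp}b)$. By (A) and (B), the map $\Theta(t,s)=P(\phi(t)+sY)$ is injective on the compact set $Q'\times\{0\}$ and is an immersion at its points. Hence it embeds a neighbourhood $O\times(-\epsilon,\epsilon)$ of this set. We may assume $O\cap Q\subset\Gamma$.

Extend the function $\Theta(t,s)\mapsto a(t)+sb(t)$ smoothly from this embedded submanifold to an open neighbourhood $O'\subset E$. By (A), the compact sets $P\phi(Q')$ and $P\phi(Q\setminus O)$ are disjoint. Multiply the extension by a cutoff that equals $1$ near $P\phi(Q')$ and is compactly supported in $O'\setminus P\phi(Q\setminus O)$. The resulting $h$ satisfies (8), and it satisfies (7) for $t\in Q'$. For the remaining $t\in Q$ both sides of (7) vanish.

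*Step 2. Waves in $S_r(K)$.* For $h\in C_c^\infty(E)$ write $h(x)=\int_E\hat h(y)e^{i\langle y,x\rangle}dy$, and define

$$G_\lambda h(X)=\int_E\hat h(y)\exp\big(i\lambda\langle W(\omega+y/\lambda),X\rangle\big)\,dy.$$

All the frequencies have rank at most $r$, so $G_\lambda h\in S_r(K)$. We use (4) and expand the factor $\exp(i\langle W(y),X\rangle/\lambda)$ by Taylor's formula. Since $\hat h$ decreases rapidly, we obtain, uniformly on $K$,

$$G_\lambda h(X)=e^{i\lambda\langle W(\omega),X\rangle}\Big(\sum_{l=0}^p\lambda^{-l}L_lh(X)+O(\lambda^{-p-1})\Big), \tag{9}$$

where

$$L_lh(X)=\frac1{l!}\int_E\hat h(y)\big(i\langle W(y),X\rangle\big)^le^{i\langle y,PX\rangle}dy.$$

Here $L_0h=h\circ P$. Each $L_lh$ is a sum of derivatives of $h$, evaluated at $PX$, multiplied by polynomials in $X$. Consequently $(L_lh)\circ\phi$ is admissible whenever $h$ satisfies (8).

*Step 3. Cancellation on $\phi(Q)$.* Choose $h_0$ by Step 1 with $(a,b)=(0,f)$. For $j=1,\dots,p$ choose $h_j$ by Step 1 with

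$$a=-\sum_{l=1}^j(L_lh_{j-l})\circ\phi,\qquad b=0.$$

The smooth functions $A_j=\sum_{l=0}^jL_lh_{j-l}$ then vanish on $\phi(Q)$. Uniformly for $t\in Q$,

$$A_0(\phi(t)+sY)=sf(t)+O(s^2),\qquad A_j(\phi(t)+sY)=O(|s|)\quad(j\ge1). \tag{10}$$

By (9), the function $\Phi_\lambda=\sum_{j=0}^p\lambda^{p-j}G_\lambda h_j\in S_r(K)$ satisfies

$$\Phi_\lambda(X)=e^{i\lambda\langle W(\omega),X\rangle}\Big(\sum_{j=0}^p\lambda^{p-j}A_j(X)+O(1/\lambda)\Big).$$

*Step 4. Evaluation on $\phi_\lambda(Q)$.* Put $s=\lambda^{-p}\cos(\lambda\theta(t))$ in (10). Since $\lambda\langle W(\omega),\phi_\lambda\rangle=\lambda\theta+O(\lambda^{1-p})$, we have, uniformly on $Q$,

$$2\Phi_\lambda\circ\phi_\lambda=2e^{i\lambda\theta}\cos(\lambda\theta)f+O(1/\lambda)=f+e^{2i\lambda\theta}f+O(1/\lambda).$$

Choose $g$ by Step 1 with $(a,b)=(f,0)$. By (9),

$$(G_{2\lambda}g)\circ\phi_\lambda=e^{2i\lambda\theta}f+O(1/\lambda)$$

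on $Q$. Any network within $1/\lambda$ of $2\Phi_\lambda-G_{2\lambda}g$ on $K$ can now serve as $F_\lambda$. ∎

### 3.3. *General Position*

Proposition 2 does not apply at a point where $P_\omega d\phi(t)$ has a kernel for every $\omega$. We show that, generically, such points are few enough to be handled by the functions $g(XV)$.

Call a linear map $T\colon\mathbb R^d\to H$ *degenerate* if it is injective but $P_\omega T$ is not injective for any $\omega\in\Omega$. The set $\mathcal B$ of degenerate maps is semialgebraic and invariant under changes of basis in $\mathbb R^d$. We use the standard properties of semialgebraic sets and their dimension (Bochnak *et al.*, 1998, Chapter 2).

PROPOSITION 3. The codimension of $\mathcal B$ in the space of linear maps $\mathbb R^d\to H$ is at least $r(n-r)$.

*Proof.* For $\omega\in\Omega$ and $1\le\rho\le n-r$, let $\mathcal N_{\omega,\rho}$ be the set of matrices of rank $\rho$ in $\ker P_\omega$. Its codimension in $H$ is

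$$q_\rho=\delta+(m-r-\rho)(n-r-\rho).$$

If $Z$ has rank $\rho$, the equation $P_\omega Z=0$ imposes $2r\rho$ independent linear conditions on $\omega$. Let $\Lambda\subset H$ be a subspace with $\dim\Lambda\le2r\rho$. Its unit sphere has dimension less than $2r\rho$. Hence the semialgebraic set

$$\{\omega\in\Omega\colon\Lambda\cap\mathcal N_{\omega,\rho}\ne\emptyset\} \tag{11}$$

has dimension less than $\dim E$ and is nowhere dense.

Let $T\in\mathcal B$. The finitely many semialgebraic sets $\{\omega\colon\operatorname{im}T\cap\mathcal N_{\omega,\rho}\ne\emptyset\}$ cover $\Omega$, so one of them has nonempty interior. Fix the corresponding $\rho$ and put $l=2r\rho+1$. We can choose $\omega_1,\dots,\omega_l\in\Omega_0$ in that interior, and linearly independent unit vectors $z_1,\dots,z_l\in\mathbb R^d$, such that

$$Tz_j\in\mathcal N_{\omega_j,\rho},\qquad j=1,\dots,l. \tag{12}$$

Indeed, at step $j$ it suffices to take $\omega_j$ outside (11) for $\Lambda=\operatorname{span}(Tz_1,\dots,Tz_{j-1})$.

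Now fix $\rho,\omega_1,\dots,\omega_l$. For fixed independent vectors $z_j$, the conditions (12) have codimension $lq_\rho$ in $T$. The vectors $z_j$ depend on $l(d-1)$ parameters. Since $d<\delta$ and $m\ge n$, the maps $T$ that satisfy (12) for some such vectors form a semialgebraic set of codimension at least

$$l(q_\rho-d+1)\ge2r\rho\big(2+(n-r-\rho)^2\big)\ge r\big(\rho+(n-r-\rho)\big)=r(n-r).$$

Countably many of these sets cover $\mathcal B$. ∎

We use the following consequence of Mather's multijet transversality theorem.

**Theorem 3** (see Golubitsky and Guillemin, 1973, Chapter II, Theorem 4.13). *Let $\mathcal W$ be a submanifold, of codimension greater than $sd$, of the manifold of $s$-tuples of 1-jets of maps $M\to H$ at distinct points. For a residual set of $\phi\in C^\infty(M,H)$, no $s$-tuple of 1-jets of $\phi$ belongs to $\mathcal W$.*

Let $\Delta_\phi$ be the set of $t\in Q$ at which $d\phi(t)$ is degenerate.

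PROPOSITION 4. A residual set of $\phi\in\mathcal E$ has the following two properties, for every $t\in Q$ and every nonempty open set $O\subset\Omega$.

(a) For some $\omega\in O\cap\Omega_0$, we have $P_\omega\phi(t')\ne P_\omega\phi(t)$ for all $t'\in Q\setminus\{t\}$.

(b) For some $\omega\in O\cap\Omega_0$, we have $R_\omega\phi(t')\ne R_\omega\phi(t)$ for all $t'\in\Delta_\phi\setminus\{t\}$.

*Proof.* Fix $\omega_1,\dots,\omega_{d+1}\in\Omega_0$. Consider two systems of conditions on the jets at distinct points $t_0,\dots,t_{d+1}$:

$$P_{\omega_j}\big(\phi(t_j)-\phi(t_0)\big)=0,\qquad j=1,\dots,d+1; \tag{13}$$

$$R_{\omega_j}\big(\phi(t_j)-\phi(t_0)\big)=0,\quad d\phi(t_j)\in\mathcal B,\qquad j=1,\dots,d+1. \tag{14}$$

Note that $rm+r(n-r)=\delta$. By (5) and Proposition 3, each system defines, in local charts, a finite union of submanifolds of codimension at least

$$(d+1)\delta\ge(d+1)^2>(d+2)d.$$

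There are countably many choices of the $\omega_j$. By Theorem 3, for a residual set of $\phi\in\mathcal E$, none of these systems has a solution.

Take such a $\phi$, and suppose that (a) fails for $t=t_0$ and $O$. Assume that $t_1,\dots,t_{j-1}\in Q\setminus\{t_0\}$ have been chosen. The matrices $Z_l=\phi(t_l)-\phi(t_0)$, $1\le l<j$, are nonzero. Each equation $R_\omega Z_l=0$ therefore defines a proper subspace of $E$. Choose $\omega_j\in O\cap\Omega_0$ outside these subspaces.

The failure of (a) gives a point $t_j\in Q\setminus\{t_0\}$ satisfying the $j$-th equation of (13). By the choice of $\omega_j$, it differs from all the preceding points. After $d+1$ steps we have a solution of (13), a contradiction. The same argument with (14) proves (b). ∎

### 3.4. *Dimension Less than $\delta$*

We combine these propositions by a category argument, as Kahane (1975) did in his proof of Kolmogorov's superposition theorem. The last step is related to the almost everywhere injective projections of Barański *et al.* (2020).

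**Theorem 4.** *Let $M$ be a compact smooth manifold without boundary, of dimension $1\le d<r(m+n-r)$, and let $Q\subset M$ be compact. The maps $\phi\in\mathcal E$ for which model (2) is universal on $\phi(Q)$ form a residual, and hence dense, subset of $\mathcal E$ in the $C^\infty$ topology.*

*Proof.* Fix a countable base of open sets $B\subset M$. For each $B$ fix a countable set $\mathcal D_B\subset C_c^\infty(B)$ that is uniformly dense in $C_c(B)$. For $\omega\in\Omega_0$, a matrix unit $Y$, a base set $B$, a function $f\in\mathcal D_B$, and $j\in\mathbb N$, define

$$\mathcal U=\{\phi\in\mathcal E\colon\overline B\cap Q\subset\Gamma_{\omega,Y}(\phi)\},$$

$$\mathcal G=\Big\{\phi\in\mathcal E\colon\sup_Q|f-F\circ\phi|<1/j\text{ for some network }F\Big\}.$$

Both sets are open. Since $p$ is arbitrary in Proposition 2, the set $\mathcal G\cap\mathcal U$ is dense in $\mathcal U$. Thus $\mathcal U\setminus\mathcal G$ is nowhere dense.

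Let $\phi$ avoid these countably many nowhere dense sets and satisfy Proposition 4. Such maps form a residual set. Let $\mu$ be a complex measure on $Q$ with $\int F\circ\phi\,d\mu=0$ for all networks $F$. By the Hahn–Banach and Riesz theorems, it suffices to prove that $\mu=0$.

Take $t\in Q\setminus\Delta_\phi$. The set of $\omega\in\Omega$ for which $P_\omega d\phi(t)$ is injective is open and nonempty. By Proposition 4(a), it contains an $\omega\in\Omega_0$ for which (A) holds. Since $\operatorname{rank}P_\omega=\delta>d$, some matrix unit $Y$ satisfies (B). Hence $\phi\in\mathcal U$ for some base set $B$ containing $t$. By the choice of $\phi$, every $f\in\mathcal D_B$ is a uniform limit on $Q$ of functions $F\circ\phi$. So $\mu$ vanishes on $B\cap Q$. We conclude that

$$D:=\operatorname{supp}\mu\subset\Delta_\phi.$$

For $\omega\in\Omega_0$ let $\pi_\omega$ be the restriction of $R_\omega\circ\phi$ to $D$. Proposition 1(b) gives $(\pi_\omega)_*\mu=0$. Let $D_\omega$ be the set of points of $D$ that are alone in their fibre of $\pi_\omega$. It is a Borel set, because for each $j$ the points sharing their fibre with a point at distance at least $1/j$ form a compact set.

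Every compact set $A\subset D_\omega$ equals $\pi_\omega^{-1}(\pi_\omega(A))$, so $\mu(A)=0$. By regularity, $\mu$ vanishes on all Borel subsets of $D_\omega$. By Proposition 4(b), the countably many sets $D_\omega$ cover $D$. Therefore $\mu=0$. ∎

### 3.5. *Dimension Equal to $\delta$*

For $d=\delta$ condition (B) cannot hold. For real-analytic data we can use instead the method that Boman and Quinto (1987) developed for Radon transforms. It rests on two results about the analytic wave front set $WF_A$, which we state for a real, compactly supported measure $\mu$ on $\mathbb R^\delta$.

**Theorem 5** (Hörmander, 1990, Theorem 8.5.6). *Let $\theta$ be real-valued and real-analytic near $\operatorname{supp}\mu$. If its maximum on $\operatorname{supp}\mu$ is attained at $t_0$, and $d\theta(t_0)\ne0$, then $(t_0,\pm d\theta(t_0))\in WF_A(\mu)$.*

**Theorem 6** (Sjöstrand, 1982, Definition 6.1 and Proposition 6.2). *Let $\xi_0\ne0$, and let $\psi(t,s,\xi)$ and $a(t,s,\xi)$ be analytic near $(t_0,t_0,\xi_0)$, with $a$ nowhere zero. Suppose that, for real arguments and some $c>0$,*

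$$\psi(s,s,\xi)=0,\qquad \partial_t\psi(s,s,\xi)=-\xi,\qquad \operatorname{Im}\psi\ge c|t-s|^2. \tag{15}$$

*Let $\chi$ be a smooth cutoff with sufficiently small support, equal to $1$ near $t_0$. If $\int e^{i\lambda\psi}a\chi\,d\mu(t)$ decreases exponentially as $\lambda\to\infty$, uniformly for real $(s,\xi)$ near $(t_0,\xi_0)$, then $(t_0,\xi_0)\notin WF_A(\mu)$.*

**Theorem 7.** *Let $Q\subset\mathbb R^\delta$ be compact, and let $\phi$ be a real-analytic map from a neighbourhood of $Q$ to $H$. Suppose that, for some $\omega\in\Omega$, the map $P_\omega\circ\phi$ is injective on $Q$ and has an injective differential at every point of $Q$. Then model (2) is universal on $\phi(Q)$.*

*Proof.* Otherwise there is a real measure $\mu\ne0$ on $Q$ that annihilates $F\circ\phi$ for every network $F$. Let $t_0$ maximize $\theta=\langle W(\omega),\phi\rangle$ on $\operatorname{supp}\mu$.

The nonzero functional $\langle W(\omega),X\rangle=\frac12\langle\omega,P_\omega X\rangle$ factors through $P_\omega$. By (5), the maps $P_\omega d\phi(t_0)$ and $P_\omega$ have the same range. Hence $\xi_0:=-d\theta(t_0)\ne0$, and Theorem 5 gives $(t_0,\xi_0)\in WF_A(\mu)$.

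By (4), the differential of $\omega'\mapsto d\phi(t_0)^TW(\omega')$ at $\omega$ is $(P_\omega d\phi(t_0))^T$, which is onto. The implicit function theorem gives an analytic map $\omega'=\omega'(s,\xi)$ with

$$\omega'(t_0,\xi_0)=\omega,\qquad d\phi(s)^TW(\omega')=-\xi.$$

Put $Z=\phi(t)-\phi(s)$. Let $J_Z$ be the symmetric operator on $E$ with $\langle J_Zy,y\rangle=2\langle W(y),Z\rangle$. Formula (4) and Gaussian integration give

$$\Big(\frac\lambda{2\pi}\Big)^{\frac12\dim E}\int_Ee^{-\lambda|y|^2/2}\,e^{i\lambda\langle W(\omega'+y),Z\rangle}dy=a\,e^{i\lambda\psi}, \tag{16}$$

where, with the inner product extended bilinearly,

$$a=\det(I-iJ_Z)^{-1/2},\qquad \psi=\langle W(\omega'),Z\rangle+\frac i2\big\langle(I-iJ_Z)^{-1}P_{\omega'}Z,\,P_{\omega'}Z\big\rangle.$$

These functions are analytic, $a\ne0$, and the first two conditions in (15) hold. Moreover,

$$\operatorname{Im}\psi=\tfrac12\big\langle(I+J_Z^2)^{-1}P_{\omega'}Z,\,P_{\omega'}Z\big\rangle\ge c'|P_{\omega'}Z|^2 \tag{17}$$

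for bounded $Z$, with $c'>0$. Since $P_\omega d\phi(t_0)$ is injective, (17) gives the third condition.

All the frequencies in (16) have rank at most $r$, so $\int ae^{i\lambda\psi}d\mu(t)=0$. Choose $\chi$ as in Theorem 6. By (17) and the injectivity of $P_\omega\circ\phi$ on $Q$, the function $\operatorname{Im}\psi$ has a positive lower bound for $t\in Q\cap\operatorname{supp}(1-\chi)$ and $(s,\xi)$ near $(t_0,\xi_0)$. Hence

$$\int ae^{i\lambda\psi}\chi\,d\mu=-\int ae^{i\lambda\psi}(1-\chi)\,d\mu$$

decreases exponentially, uniformly in $(s,\xi)$. Theorem 6 gives $(t_0,\xi_0)\notin WF_A(\mu)$, a contradiction. ∎

COROLLARY 1. Let $d\ge1$. There is a smooth embedding of $[0,1]^d$ into $H$ on whose image model (2) is universal if and only if $d\le r(m+n-r)$. In that case such embeddings are residual in a nonempty open subset of $C^\infty([0,1]^d,H)$.

*Proof.* Theorems 2 and 4 cover $d\ne\delta$. For $d=\delta$ fix $\omega\in\Omega$. The maps $\phi$ for which $P_\omega\circ\phi$ is an embedding form an open set, which contains a linear map by (5). Polynomial maps are dense in this set, and Theorem 7 applies to them. Finally, universality is a $G_\delta$ condition on embeddings. It is the intersection of the open conditions $\mathcal G$ from the proof of Theorem 4, taken over all $j$ and a countable dense set of functions $f$. ∎

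## 4. Examples and Comparison of the Models

### 4.1. *The Role of the Assumptions*

Theorem 4 does not hold for every embedding. Let $r=1$, and place the two circles that form the group $O(2)$ in a $2\times2$ block of $X$. Under the uniform distribution on either circle, $\mathbf u^TX\mathbf v$ has the same law. This is an instance of the mean value theorem of Ásgeirsson (1937). The function equal to $1$ on one circle and $-1$ on the other therefore has distance $1$ from the model.

Theorem 2 does not hold for merely continuous embeddings. Kolmogorov's theorem (see Pinkus, 1999) gives continuous functions $\eta_1,\dots,\eta_{2d+1}$ on $[0,1]^d$ such that every continuous function on the cube equals $\sum_jg\circ\eta_j$ for some continuous $g$. If $2d+1\le mn$, place the $\eta_j$ in different entries of $X$. This gives a topological $d$-cube on which the rank-one model is universal. For large square inputs its dimension is about $n^2/2$, while the maximum for smooth cubes is $2n-1$. We do not know the least smoothness that suffices in Theorem 2.

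### 4.2. *One and Two Hidden Layers*

By Proposition 1(c), Theorems 2, 4 and 7 hold without change for model (3). They therefore show how small the inner widths can be in Theorem 4 of Daniušis and Vaitkus (2008). Suppose that each second-layer neuron reads at most $r<\min(m,n)$ first-layer neurons. Then $r(m+n-r)\ge d$ is necessary for universality on a smoothly embedded compact $d$-manifold, and $r(m+n-r)>d$ is sufficient for a generic embedding.

The inputs in their experiment consist of four prices at six consecutive times, so for one hidden layer of rank-one neurons $\delta=9$. At this input size one hidden layer is universal on generic compact manifolds of dimension at most $8$, and on some smooth cubes of dimension $9$. It is universal on no compact smooth manifold of dimension $10$ or more.

## References

Ásgeirsson, L. (1937). Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Mathematische Annalen*, **113**, 321–346.

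Barański, K., Y. Gutman and A. Śpiewak (2020). A probabilistic Takens theorem. *Nonlinearity*, **33**, 4940–4966.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Boman, J., and E.T. Quinto (1987). Support theorems for real-analytic Radon transforms. *Duke Mathematical Journal*, **55**, 943–948.

Daniušis, P., and P. Vaitkus (2008). Neural network with matrix inputs. *Informatica*, **19**(4), 477–486.

Golubitsky, M., and V. Guillemin (1973). *Stable Mappings and Their Singularities*. Springer.

Gröchenig, K., and P. Jaming (2016). *The Cramér–Wold Theorem on Quadratic Surfaces and Heisenberg Uniqueness Pairs*. arXiv:1608.06738.

Hedenmalm, H., and A. Montes-Rodríguez (2011). Heisenberg uniqueness pairs and the Klein–Gordon equation. *Annals of Mathematics*, **173**, 1507–1527.

Hilbert, D. (1902). Mathematical problems. *Bulletin of the American Mathematical Society*, **8**, 437–479.

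Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. 2nd Edition. Springer.

Kahane, J.-P. (1975). Sur le théorème de superposition de Kolmogorov. *Journal of Approximation Theory*, **13**, 229–234.

Lax, P.D. (1957). Asymptotic solutions of oscillatory initial value problems. *Duke Mathematical Journal*, **24**, 627–646.

Lin, V.Ya., and A. Pinkus (1993). Fundamentality of ridge functions. *Journal of Approximation Theory*, **75**, 295–311.

Makantasis, K., A. Georgogiannis, A. Voulodimos, I. Georgoulas, A. Doulamis and N. Doulamis (2021). *Rank-R FNN: A Tensor-Based Learning Model for High-Order Data Classification*. arXiv:2104.05048.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, **60**, 383–396.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, **8**, 143–195.

Sjöstrand, J. (1982). Singularités analytiques microlocales. *Astérisque*, **95**, 1–166.

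Srivastava, R.K. (2015). *Non-harmonic Cones are Heisenberg Uniqueness Pairs for the Fourier Transform on $\mathbb R^n$*. arXiv:1507.02624.

Vostrecov, B.A., and M.A. Kreines (1961). Approximation of continuous functions by superpositions of plane waves. *Doklady Akademii Nauk SSSR*, **140**, 1237–1240.
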